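\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}_{\varepsilon,\gamma}}
\newcommand{\Ae}{A_\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xk}{x^{(k)}}
\newcommand{\uk}{u^{(k)}}

\title{Identifiability of Partly Smooth Set-valued Operators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
``Partial smoothness'' explains why algorithms for nonsmooth problems settle on a smooth manifold after finitely many steps. Qin and Liang extended the concept to set-valued operators. Their main theorem states that, at a non-degenerate pair $(\bar x,\bar u)$, the local union of the sets $x+\gamma A(x)$ along the manifold is a neighborhood of $\bar x+\gamma\bar u$, and that entering this union forces identification. In this paper we give a short, direct proof. We map a cylinder continuously into the local union, and two inner products, together with Brouwer's fixed point theorem, show that the image contains a ball. Sharpness and non-degeneracy are used at $\bar x$ only and are never propagated to nearby points. The existence of the resolvent near $\bar x+\gamma\bar u$ is obtained as a consequence.
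\end{abstract}

\section{Introduction}

Many nonsmooth problems become smooth when restricted to the right set. The active constraints of a nonlinear program are the classical instance. Wright's identifiable surfaces \cite{Wright} and Lewis's ``partial smoothness'' \cite{Lewis} turned this observation into a general theory, in which the right set is a manifold $\M$.

The central result of the theory is ``identifiability''. If $f$ is prox-regular and partly smooth at $\bar x$, and $\bar u\in\operatorname{ri}(\partial f(\bar x))$, then
\[
\xk\to\bar x,\quad f(\xk)\to f(\bar x),\quad \partial f(\xk)\ni\uk\to\bar u
\quad\Longrightarrow\quad \xk\in\M\ \text{ for all large }k .
\]
This is due to Hare and Lewis \cite{HL}; see also \cite{DL}. Wu, Lee and Xie \cite[Lemma 3.5]{WLX} recently gave a short proof that covers $C^1$-manifolds. For operators whose graph is a smooth manifold, identifiability follows from the ``constant rank'' property of \cite{LLT}.

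Qin and Liang \cite{QL} defined partly smooth operators without any smoothness of the graph, and their main theorem \cite[Theorem 4]{QL} adds a geometric conclusion: the sets $x+\gamma A(x)$, for $x\in\M$ near $\bar x$, cover a whole neighborhood of $\bar x+\gamma\bar u$. Their proof, the only one we know of, has four stages. It extends sharpness to nearby points of $\M$, shows that the union spans $\Rn$, shows that non-degeneracy persists along $\M$, and finally examines boundary points of the union. The last stage rests on an implication that is stated without proof; see Section~\ref{sec:relation}.

\paragraph{Contribution}
We prove the theorem of \cite{QL} in full, without any of these four stages.
\begin{enumerate}[label=(\roman*)]
\item The proof of Theorem~\ref{thm:main} consists of one explicit continuous map and two estimates. Beyond elementary facts on manifolds and projections, the only result quoted is Brouwer's fixed point theorem.
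\item Of the resolvent-regularity assumed in \cite{QL}, we use only the monotonicity inequality. That the resolvent is defined and Lipschitz near $\bar x+\gamma\bar u$ is then a conclusion; see Remark~\ref{rmk:resolvent}.
\end{enumerate}
The tools are classical. Projections are a standard source of continuous selections \cite[Chapter 5]{RW}. Applying Brouwer's theorem to a projected map, and then showing that the fixed point is interior, is the usual existence argument for variational inequalities \cite{HS}, \cite[Chapter I]{KS}. What we add is the choice of the map and of its domain.

\paragraph{Paper organization}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ps} recalls partly smooth operators and proves the one auxiliary fact we need. Section~\ref{sec:id} contains the theorem, its proof and a comparison with earlier arguments.

\section{Notations and preliminaries}\label{sec:pre}

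We write $\mathbb{B}_r(x)$ for the closed Euclidean ball of radius $r$ about $x\in\Rn$. For a nonempty closed convex set $S$, we write $\operatorname{ri}(S)$ for its relative interior, $\operatorname{par}(S)$ for the subspace parallel to its affine hull, and $P_S$ for the projection onto $S$. Brouwer's theorem \cite{Brouwer} states that a continuous map from a nonempty compact convex subset of $\Rn$ into itself has a fixed point.

Let $\M\subset\Rn$ be a $C^p$-manifold around $\bar x$, $p\ge1$, with tangent and normal spaces $T=\mathcal{T}_\M(\bar x)$ and $N=\mathcal{N}_\M(\bar x)=T^\perp$. By the implicit function theorem, $\M$ is locally a graph over $T$. In particular, there is a continuous map $h$, from a neighborhood of $0$ in $T$ into $N$, such that
\begin{equation}\label{eq:chart}
h(0)=0\qquad\text{and}\qquad \bar x+t+h(t)\in\M .
\end{equation}

\subsection{Continuity of set-valued operators}

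\begin{definition}[Continuity along $\M$]
An operator $A:\Rn\rightrightarrows\Rn$ is \emph{continuous along $\M$} at $x\in\M$ if, for every sequence $\xk\to x$ in $\M$,
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Lower semi-continuity}) each $u\in A(x)$ is the limit of a sequence $\uk\in A(\xk)$;
\item (\textbf{Upper semi-continuity}) each cluster point of a sequence $\uk\in A(\xk)$ lies in $A(x)$.
\end{enumerate}
\end{definition}

Upper semi-continuity can also be defined through neighborhoods of $A(x)$, and both versions appear in \cite{QL}. When $A(x)$ is closed the neighborhood version implies (ii), so our results hold for either.

\subsection{Resolvent-regularity}

Given $\bar u\in A(\bar x)$ and $\varepsilon>0$, the \emph{$\varepsilon$-localization} $\Ae$ of $A$ is defined by
\[
u\in\Ae(x)\quad\Longleftrightarrow\quad u\in A(x),\quad \|x-\bar x\|<\varepsilon,\quad \|u-\bar u\|<\varepsilon .
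\]

\begin{definition}[{Resolvent-regularity \cite[Definition 6]{QL}}]\label{def:rr}
The operator $A$ is \emph{$r$-resolvent-regular} at $\bar x$ for $\bar u$, where $r>0$, if for some $\varepsilon>0$
\begin{enumerate}[label=(\alph*)]
\item $r\Id+\Ae$ is monotone, that is, $\langle u-v,x-y\rangle\ge-r\|x-y\|^2$ for all $u\in\Ae(x)$ and $v\in\Ae(y)$;
\item for each $\gamma\in\,]0,1/r[$, the resolvent $J_{\gamma\Ae}=(\Id+\gamma\Ae)^{-1}$ is single-valued and continuous on a neighborhood of $\bar x$.
\end{enumerate}
\end{definition}

We use only (a), which remains true when $\varepsilon$ is decreased. For $\gamma\in\,]0,1/r[$ and $c=1-\gamma r>0$, it gives
\begin{equation}\label{eq:mono}
\big\langle (x+\gamma u)-(y+\gamma v),\,x-y\big\rangle\ \ge\ c\,\|x-y\|^2
\qquad\text{for all } u\in\Ae(x),\ v\in\Ae(y).
\end{equation}

\section{Partial smoothness}\label{sec:ps}

\begin{definition}[{Partly smooth operator \cite[Definition 8]{QL}}]\label{def:ps}
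Let $\M$ be a $C^p$-manifold around $\bar x\in\M$. An upper semi-continuous operator $A:\Rn\rightrightarrows\Rn$ is \emph{partly smooth} at $\bar x$ relative to $\M$ if
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Regularity}) $A$ has nonempty closed convex values near $\bar x$;
\item (\textbf{Sharpness}) $\operatorname{par}(A(\bar x))=\mathcal{N}_\M(\bar x)$, and $x\mapsto P_{\mathcal{T}_\M(x)}(A(x))$ is continuous along $\M$ near $\bar x$;
\item (\textbf{Continuity}) $A$ is continuous along $\M$ at the points of $\M$ near $\bar x$.
\end{enumerate}
\end{definition}

Regularity and continuity enter the proof only through the following standard fact (cf.\ \cite[Chapters 4 and 5]{RW}).

\begin{lemma}[Continuity of the projection]\label{lem:proj}
Let $A$ be partly smooth at $\bar x$ relative to $\M$. Then $(x,s)\mapsto P_{A(x)}(s)$ is continuous for $x\in\M$ near $\bar x$ and $s\in\Rn$.
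\end{lemma}

\begin{proof}
Let $\xk\to x$ in $\M$ and $s^{(k)}\to s$. Put $u=P_{A(x)}(s)$ and $\uk=P_{A(\xk)}(s^{(k)})$. By lower semi-continuity, $u$ is a limit of points of $A(\xk)$, so $\limsup_k\|s^{(k)}-\uk\|\le\|s-u\|$. Thus $\uk$ is bounded. Each of its cluster points lies in $A(x)$, by upper semi-continuity, and is at least as close to $s$ as $u$ is. Hence each cluster point equals $u$.
\end{proof}

\section{Identifiability}\label{sec:id}

\subsection{Identifiability of partly smooth set-valued operators}

Following \cite{QL}, define the \emph{local union} and, for $\epsilon>0$, its \emph{erosion} by
\[
\U=\bigcup_{x\in\M\cap\mathbb{B}_\varepsilon(\bar x)}\big(x+\gamma\Ae(x)\big),
\qquad
\mathcal{U}_{\varepsilon,\gamma,\epsilon}=\{z\mid\mathbb{B}_\epsilon(z)\subset\U\}\subset\U .
\]

\begin{theorem}[{Identifiability \cite[Theorem 4]{QL}}]\label{thm:main}
Let $A:\Rn\rightrightarrows\Rn$, let $\M\subset\Rn$ be a $C^p$-manifold with $p\geq1$, and let $\bar x\in\M$. Assume that
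\begin{enumerate}[label={\rm(\textbf{A.\arabic*})},leftmargin=4em]
\item $A$ is partly smooth at $\bar x$ relative to $\M$;
\item $A$ is $r$-resolvent-regular at $\bar x$ for $\bar u\in A(\bar x)$;
\item $\bar u\in\operatorname{ri}(A(\bar x))$.
\end{enumerate}
Take any $\gamma\in\,]0,1/r[$ and any $\varepsilon>0$ small enough that $r\Id+\Ae$ is monotone. Then
\begin{enumerate}[label={\rm(\roman*)}]
\item the point $\bar z=\bar x+\gamma\bar u$ lies in $\operatorname{int}(\U)$;
\item whenever $\uk\in\Ae(\xk)$ and $\xk+\gamma\uk$ lies in $\mathcal{U}_{\varepsilon,\gamma,\epsilon}$, or merely in $\U$, we have $\xk\in\M$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), some ball $\mathbb{B}_d(\bar z)$ with $d>0$ lies in $\U$. By (ii), every pair with $\uk\in\Ae(\xk)$ and $\|\xk+\gamma\uk-\bar z\|\le d$ has $\xk\in\M$, whether or not the sequence converges. Finite identification for sequences in the graph of $A$ that converge to $(\bar x,\bar u)$ is a special case.
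\end{remark}

\begin{remark}\label{rmk:resolvent}
The proof does not use Definition~\ref{def:rr}(b). Instead, (i) and \eqref{eq:mono} show that $J_{\gamma\Ae}$ is defined, single-valued and $1/c$-Lipschitz near $\bar z$, with values in $\M$.
\end{remark}

The idea is to move $x+\gamma u$ in two ways. Varying $u$ pushes it outward in the normal directions, by non-degeneracy. Varying $x$ along $\M$ pushes it outward in the remaining directions, by monotonicity.

\begin{proof}
Replacing $A$ by $A(\bar x+\cdot)-\bar u$ and $\M$ by $\M-\bar x$, we may assume $\bar x=\bar u=\bar z=0$.

\medskip\noindent
(i) \textbf{Interior inclusion.}
By sharpness and (A.3), there is $\rho\in\,]0,\varepsilon[$ with $N\cap\mathbb{B}_\rho(0)\subset A(0)$. For small $\delta>0$, consider the cylinder
\[
K=\{t+s\mid t\in T,\ s\in N,\ \|t\|\le\delta,\ \|s\|\le\rho\},
\]
and, with $h$ as in \eqref{eq:chart}, define on it
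\[
x_t=t+h(t)\in\M,\qquad u_{t,s}=P_{A(x_t)}(s),\qquad \Psi(t+s)=x_t+\gamma u_{t,s}.
\]
These maps are continuous by Lemma~\ref{lem:proj}, hence uniformly continuous on $K$. Since $x_0=0$, $u_{0,s}=s$ and $\rho<\varepsilon$, we can decrease $\delta$ so that
\begin{equation}\label{eq:close}
u_{t,s}\in\Ae(x_t)\qquad\text{and}\qquad\|\Psi(t+s)-\gamma s\|\le\gamma\rho/2\qquad\text{on }K .
\end{equation}
In particular $\Psi(K)\subset\U$. It suffices to show that $\Psi(K)$ contains every $z$ with
\begin{equation}\label{eq:radius}
\|z\|<\min\{\gamma\rho/2,\ c\delta\}.
\end{equation}

By Brouwer's theorem, the map $w\mapsto P_K(w+z-\Psi(w))$ has a fixed point $w=t+s\in K$. As $P_K$ projects the components in $T$ and $N$ radially onto their respective balls, this means that
\begin{equation}\label{eq:fix}
z-\Psi(w)=\lambda t+\mu s,\qquad \lambda,\mu\ge0,
\end{equation}
where $\lambda=0$ if $\|t\|<\delta$, and $\mu=0$ if $\|s\|<\rho$.

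Take the inner product of \eqref{eq:fix} with $s$. By \eqref{eq:close},
\[
(\gamma+\mu)\|s\|^2=\big\langle z-(\Psi(w)-\gamma s),\,s\big\rangle\le\big(\|z\|+\gamma\rho/2\big)\|s\| .
\]
Hence $\|s\|<\rho$ by \eqref{eq:radius}, and so $\mu=0$.

Now take the inner product of \eqref{eq:fix} with $x_t$, noting that $\langle t,x_t\rangle=\|t\|^2$. By \eqref{eq:mono} for the pairs $(x_t,u_{t,s})$ and $(0,0)$,
\[
c\|x_t\|^2\le\langle\Psi(w),x_t\rangle=\langle z,x_t\rangle-\lambda\|t\|^2\le\|z\|\,\|x_t\| .
\]
Hence $\|t\|\le\|x_t\|<\delta$ by \eqref{eq:radius}, and so $\lambda=0$. Therefore $z=\Psi(w)$.

\medskip\noindent
(ii) \textbf{Manifold identification.}
If $\xk+\gamma\uk\in\U$, then $\xk+\gamma\uk=y+\gamma v$ for some $y\in\M$ and $v\in\Ae(y)$. By \eqref{eq:mono}, $\xk=y\in\M$.
\end{proof}

\begin{example}[A nonsmooth graph]\label{ex:corner}
In $\mathbb{R}^2$, let $A$ be the subdifferential of the convex function $\frac12\max\{x_1,0\}^2+|x_2|$, and take $\M=\mathbb{R}\times\{0\}$ and $\bar x=\bar u=0$. Then $A(t,0)=\{\max\{t,0\}\}\times[-1,1]$, and Theorem~\ref{thm:main} applies. In coordinates, the map in the proof is
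\[
\Psi(t,s)=\big(t+\gamma\max\{t,0\},\ \gamma s\big).
\]
It is not differentiable at the origin, so the inverse function theorem cannot take the place of the fixed point argument.
\end{example}

\subsection{Relation with existing proofs}\label{sec:relation}

\paragraph{The proof of Qin and Liang}
Claim (ii) is the injectivity of $\Id+\gamma\Ae$, here as in \cite{QL}. The work lies in claim (i). For this, \cite{QL} uses local normal sharpness (Proposition 3 there), the identity $\operatorname{span}(\U)=\Rn$ (Proposition 4 there), and the persistence of the relative interior condition, after \cite{VPF}. It concludes by asserting that a point $x+\gamma u$ on the boundary of $\U$ has $u$ on the relative boundary of $\Ae(x)$. No argument is given for this implication, which at $(\bar x,\bar u)$ is claim (i) itself. The proof above needs neither this implication nor the three preparatory results.

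\paragraph{The argument of Wu, Lee and Xie}
The proof of \cite[Lemma 3.5]{WLX} compares a point off $\M$ with the point of $\M$ that has the same tangential component, and tests monotonicity in the resulting normal direction. A uniform estimate like \eqref{eq:close} appears in the proof of \cite[Theorem 3.6]{WLX}. Their argument is written for subdifferentials, but it carries over to our setting as follows.

Keep the notation of the proof. Let $z$ satisfy \eqref{eq:radius}, and \emph{suppose} that $z=y+\gamma v$ with $v\in\Ae(y)$. By \eqref{eq:mono}, $\|y\|\le\|z\|/c<\delta$. Put $t=P_T(y)$, so that $y-x_t\in N$. If $y\ne x_t$, then for $s=\rho(y-x_t)/\|y-x_t\|$, \eqref{eq:mono} and \eqref{eq:close} give the contradiction
\[
0\le\langle z-\Psi(t+s),s\rangle\le\rho\big(\|z\|-\gamma\rho/2\big)<0 .
\]
Hence $y\in\M$ and $z\in\U$.

This argument locates a given solution of $z\in y+\gamma\Ae(y)$, but does not produce one. It yields (i), without Brouwer's theorem, when the resolvent is assumed to be defined around $\bar z$. That is the case if $\bar u=0$ in the original coordinates, or if the neighborhood in Definition~\ref{def:rr}(b) is centered at $\bar z$ instead of $\bar x$. The fixed point in \eqref{eq:fix} produces the solution directly on $\M$, so no such assumption and no separate identification step are needed.

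\paragraph{The constant rank property}
The approach of \cite{LLT} requires the graph of $A$ to be a $C^1$-manifold around $(\bar x,\bar u)$. In Example~\ref{ex:corner} the graph is locally $\{(t,0,\max\{t,0\},s)\}$, which has a corner. That approach therefore does not cover Theorem~\ref{thm:main}.

\section{Conclusion}

The identifiability theorem for partly smooth operators rests on three facts: $A(\bar x)$ contains a normal ball around $\bar u$, the projection onto $A(x)$ varies continuously along $\M$, and $\Id+\gamma\Ae$ is strongly monotone. A single fixed point argument on a cylinder combines them. It gives the interior inclusion, with the radius \eqref{eq:radius}, and the local existence of the resolvent.

\end{document}
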